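# A SHORT PROOF OF THE BIAS AND VARIANCE EXPANSIONS FOR THE BINNED CONVOLUTION ESTIMATOR, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

## Summary

The binned convolution estimator of Kneip and Engel applies Gasser–Müller weights to bin averages. Their main theorem asserts that, for a smooth positive design density and a twice continuously differentiable regression function, it has the interior bias and variance of the local linear estimator. The bin size $b$ and bandwidth $h\to0$ are required to satisfy $b/h\to0$ and $(\log n)^4/(nb)\to0$.

We give a short derivation of both moments under weaker hypotheses. It consists of one conditioning argument, one binomial identity and two applications of dominated convergence. The variance formula is obtained as originally stated. The original bias formula omits a rounding term, which we identify. This term vanishes at bin points and is negligible if $b=o(h^2)$, but an example shows that it can dominate under the original hypotheses.

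*Key words and phrases:* kernel regression; random design; binning; post-stratification

*AMS Subject Classification:* Primary 62G08, Secondary 62G20

*Short title:* Binned Convolution Estimator

## 1 Introduction

Under a random design, each of the two classical kernel regression estimators has a weakness. The bias of the Nadaraya–Watson estimator involves the slope of the design density. The estimator of Gasser and Müller (1979) avoids this at the price of a larger variance. Local linear regression has neither defect asymptotically (Fan, 1992). Wu and Chu (1992) aimed at the same combination by smoothing twice. Kneip and Engel (1994; short: K–E) replaced the first smoothing step by binning, which gives the binned convolution estimator (short: BCE). Related constructions are discussed by Jones (1997) and by Hall, Park and Turlach (1998).

Theorem 1 of K–E concerns the unconditional bias and variance of the BCE. The difficulty is that each bin average has a random denominator. Their proof, the only one known to us, controls all bin counts at once by Bernstein's inequality and a union bound. It deduces a moment inequality for replacing counts by their means, and then expands the first two moments of each ratio. The covariances between bin averages are not discussed.

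Here we compare the BCE with an auxiliary statistic in which each empty bin is assigned its population mean. Given the bin membership of the observations, this statistic is a sum of independent terms, and its conditional mean is constant. Its mean and variance can therefore be written down exactly. No exponential concentration inequality, truncation, expansion of ratios or covariance estimate is needed.

**The bias assertion of K–E is false as printed, so we prove it in corrected form.** Their argument leaves a remainder $O(b)$, and $b/h\to0$ does not make this $o(h^2)$. We determine the bias up to $o(h^2)$ for every choice of $b$ and $h$ that their theorem allows. This gives a necessary and sufficient condition for the BCE to have the local linear bias. The variance assertion needs no change.

Section 2 fixes the notation and credits the ideas that we borrow. Section 3 states the results, and Section 4 gives the counterexample. All proofs are in the Appendix.

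## 2 Kernel Estimation and Bin Averages

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ of real random variables, where $X$ has density $f_X$ and

$$\mathrm E(Y\mid X=u)=m(u),\qquad \mathrm{Var}(Y\mid X=u)=\sigma^2<\infty .$$

For a kernel $K$ put $c_K=\int v^2K(v)\,\mathrm dv$ and $d_K=\int K(v)^2\,\mathrm dv$. The benchmark is the local linear estimator, whose asymptotic bias and variance at an interior point $x$ are

$$\frac{h^2}{2}c_Km''(x)\qquad\text{and}\qquad\frac{d_K\sigma^2}{nhf_X(x)}. \tag{2.1}$$

In survey sampling, a combination of bin averages with fixed weights is called a post-stratified mean. Conditioning on the stratum counts and then averaging their reciprocals is the classical way to find its variance; see Stephan (1945), Cochran (1977) and, for exact small sample results, Doss, Hartley and Somayajulu (1978). We take over this idea.

Similar conditioning is standard for the regressogram. There the expected reciprocal count is usually bounded with the loss of a factor 2; see Györfi et al. (2002, Lemma 4.1) or, recently, Wang (2026, Section 2.3). Our Lemma 1 obtains the well-known sharp limit from the identity behind that bound, which is the size-bias relation for the binomial law (see Arratia, Goldstein and Kochman, 2013).

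The influence of kernel smoothness on binning errors was studied for density estimators by Hall and Wand (1996). Our evaluation of the rounding term is the usual Euler–Maclaurin integration by parts. None of the cited results is assumed in the proofs.

## 3 Binned Convolution Estimator

Let $L$ be a positive integer and $b=1/L$. For every $k\in\mathbb Z$ define a bin, its midpoint and its weight by

$$B(k)=[(k-1)b,\,kb),\qquad s_k=\Big(k-\frac12\Big)b,\qquad w_k=\frac1h\int_{B(k)}K\Big(\frac{x-z}{h}\Big)\mathrm dz .$$

**Definition 1** Let $n_k$ be the number of $X_i$ in $B(k)$, and let $\tilde Y_k$ be the average of the corresponding $Y_i$. As in the proof of K–E, $\tilde Y_k=0$ if $n_k=0$. The BCE is

$$\hat m(x)=\sum_{k=1}^Lw_k\tilde Y_k . \tag{3.1}$$

The *rounding term* is the nonrandom number

$$D=\sum_{k\in\mathbb Z}w_k(s_k-x). \tag{3.2}$$

**Assumptions**

(C 1). On $[0,1]$ the density $f_X$ is Lipschitz and bounded below by some $\gamma>0$.

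(C 2). On $[0,1]$ the function $m$ has two continuous derivatives.

(C 3). $K$ is a symmetric probability density with $c_K<\infty$ and $d_K<\infty$.

**Theorem 1** *Assume (C1)–(C3), and let $h\to0$, $b/h\to0$ and $\log n/(nb)\to0$ as $n\to\infty$. Let $x\in(0,1)$ be fixed, or let it vary with $n$ in a compact subinterval of $(0,1)$. Then*

(a).
$$\mathrm E\hat m(x)-m(x)=\frac{h^2}{2}c_Km''(x)+m'(x)D+o(h^2), \tag{3.3}$$

(b).
$$\mathrm{Var}(\hat m(x))=\frac{d_K\sigma^2}{nhf_X(x)}+o\Big(\frac1{nh}\Big). \tag{3.4}$$

These hypotheses are weaker than those of K–E. They ask for three derivatives of $f_X$ and for $(\log n)^4/(nb)\to0$, and their proof uses a bounded kernel supported on $[-1,1]$. Assumption (C3) also admits the Gaussian kernel. The restriction to interior points is implicit in K–E and cannot be dropped, since at $x=0$ the sum of the weights in (3.1) tends to $1/2$.

By (3.3), the bias agrees with (2.1) up to $o(h^2)$ if and only if $m'(x)D=o(h^2)$. In that case

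$$(\mathrm E\hat m(x)-m(x))^2=\frac{h^4}{4}c_K^2\,m''(x)^2+o(h^4). \tag{3.5}$$

This is assertion (a) of K–E, where $c_K^2$ is misprinted as $c_K$. The following proposition makes the condition easy to check.

**Proposition 1** *Assume (C3).*

(a). *Always $|D|\le b/2$. If $x$ is a bin point $kb$ or a midpoint $s_k$, then $D=0$.*

(b). *For the Epanechnikov kernel $K(v)=\frac34(1-v^2)_+$ we have $D=O(b^3/h^2)$. If moreover $h/b$ is an integer and $\theta$ is the fractional part of $x/b$, then*

$$D=-\frac{b^3}{2h^2}\,\theta\Big(\theta-\frac12\Big)(\theta-1). \tag{3.6}$$

Thus, in the setting of Theorem 1, formula (3.5) holds at bin points and midpoints with no further condition. It holds at all interior points if $b=o(h^2)$, which is the range reached by the argument of K–E. That range includes their recommended orders $h\asymp n^{-1/5}$ and $b\asymp n^{-7/15}$. For the Epanechnikov kernel, $b=o(h^{4/3})$ is enough.

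## 4 A Counterexample

Take the Epanechnikov kernel, the uniform design on $[0,1]$, standard normal errors, $m(u)=u^2$ and $x=1/3$. Put

$$\rho=3\lfloor n^{1/20}\rfloor+1,\qquad L=\rho^5,\qquad h=\rho^{-4}.$$

Then $h\asymp n^{-1/5}$, $b/h=1/\rho\to0$ and $nb\asymp n^{3/4}$, so the hypotheses of K–E are met.

The ratio $h/b=\rho$ is an integer, and $L\equiv1\pmod 3$ gives $\theta=1/3$. By (3.6), $D=-\rho^{-7}/54=-\rho h^2/54$. Since $c_K=1/5$ and $m'(x)=2/3$, Theorem 1 yields

$$\frac{\mathrm E\hat m(x)-m(x)}{h^2}=\frac15-\frac{\rho}{81}+o(1)\longrightarrow-\infty .$$

The squared bias is therefore not even $O(h^4)$, and the rounding term cannot be removed from (3.3).

## Appendix

Put $r(0)=0$ and $r(j)=1/j$ for $j\ge1$.

**Lemma 1** *Let $N$ be binomial with parameters $(n,p)$, and let $\lambda=(n+1)p$. Then $\lambda\,\mathrm E\,r(N)\to1$ as $\lambda\to\infty$, uniformly in $n$ and $p$.*

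**Proof of Lemma 1**

Let $M$ be binomial with parameters $(n+1,p)$. Then $\lambda P(N=j)=(j+1)P(M=j+1)$, and hence

$$\lambda\,\mathrm E\,r(N)=\mathrm E\Big[\frac{M}{M-1};\ M\ge2\Big].$$

The integrand lies in $[0,2]$ and tends to $1$ as $M\to\infty$. Since $P(M<\lambda/2)\le4/\lambda$ by Chebyshev's inequality, the claim follows. $\square$

**Proof of Theorem 1**

*Step 1: Filling the empty bins.* For $1\le k\le L$ let $p_k=P(X\in B(k))\ge\gamma b$. Let $\mu_k$ and $\tau_k^2$ be the mean and variance of $Y$ given $X\in B(k)$. Define

$$Y_k^*=\tilde Y_k+\mu_kI(n_k=0),\qquad m^*=\sum_{k=1}^Lw_kY_k^* .$$

We have $P(n_k=0)=(1-p_k)^n\le e^{-\gamma nb}$ and $\sum_kw_k\le1$. The triangle inequality in $L^2$ gives

$$\|\hat m(x)-m^*\|_2\le\max_{[0,1]}|m|\;e^{-\gamma nb/2}=o(n^{-2}).$$

This bounds both the difference of the means and the difference of the standard deviations. It is $o(h^2)$ and $o((nh)^{-1/2})$, because $1/n\le h\le1$ for large $n$. So it suffices to prove the theorem for $m^*$.

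Condition on which bin contains each $X_i$. The observations remain independent, and a response belonging to $B(k)$ has mean $\mu_k$ and variance $\tau_k^2$. Hence the $Y_k^*$ are conditionally independent, with means $\mu_k$ and variances $\tau_k^2r(n_k)$, whether or not their bins are empty. In particular the conditional mean of $m^*$ is constant. Therefore

$$\mathrm Em^*=\sum_{k=1}^Lw_k\mu_k,\qquad
\mathrm{Var}(m^*)=\sum_{k=1}^Lw_k^2\tau_k^2\,\mathrm E\,r(n_k)=\frac{1+o(1)}{n}\sum_{k=1}^L\frac{w_k^2\tau_k^2}{p_k}. \tag{A.1}$$

The last equality follows from Lemma 1, since $np_k\ge\gamma nb\to\infty$.

*Step 2: The bias.* Let $V$ have density $K$, so that $w_k=P(x+hV\in B(k))$. Given $V$ with $x+hV\in B(k)$, draw $T$ from the law of $X$ given $X\in B(k)$ if $1\le k\le L$, and put $T=s_k$ otherwise. Redefine $m$ as $0$ outside $[0,1]$, which changes no $\mu_k$. Then (A.1) reads $\mathrm Em^*=\mathrm E\,m(T)$.

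Since $\int_{B(k)}(u-s_k)\,\mathrm du=0$, assumption (C1) gives, uniformly in $1\le k\le L$,

$$\mathrm E(X\mid X\in B(k))-s_k=\frac1{p_k}\int_{B(k)}(u-s_k)\big(f_X(u)-f_X(s_k)\big)\mathrm du=O(b^2).$$

Thus $\mathrm E(T-x)=D+O(b^2)=D+o(h^2)$. Now write

$$m(x+t)=m(x)+m'(x)t+\tfrac12m''(x)t^2+t^2\eta(t),\qquad\eta(0)=0 .$$

By (C2) and the boundedness of $m$, the function $\eta$ is bounded on $\mathbb R$ and tends to $0$ as $t\to0$. Both statements are uniform for $x$ in a compact subinterval of $(0,1)$. With $W=(T-x)/h$ we get

$$\mathrm Em^*-m(x)=m'(x)\,\mathrm E(T-x)+\frac{h^2}2m''(x)\,\mathrm EW^2+h^2\,\mathrm E\big[W^2\eta(hW)\big].$$

As $T$ and $x+hV$ lie in the same bin, $|W-V|\le b/h\to0$. Dominated convergence, with a multiple of $(|V|+1)^2$ as majorant, gives $\mathrm EW^2\to c_K$ and $\mathrm E[W^2\eta(hW)]\to0$. This proves (a).

*Step 3: The variance.* For $v$ with $x+hv\in B(k)$ put

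$$K_n(v)=\frac hb\,w_k,\qquad g_n(v)=\frac{b\,\tau_k^2}{p_k},$$

with $g_n(v)=0$ if $k\notin\{1,\dots,L\}$. These functions are constant on intervals of length $b/h$, so (A.1) becomes

$$nh\,\mathrm{Var}(m^*)=(1+o(1))\int K_n^2\,g_n .$$

On each such interval $K_n$ is the average of $K$. Hence $K_n\to K$ in $L^2$: this is clear for continuous functions of compact support, and it extends by density because averaging is a contraction in $L^2$. Consequently $K_n^2\to K^2$ in $L^1$.

Furthermore $\tau_k^2=\sigma^2+\mathrm{Var}(m(X)\mid X\in B(k))=\sigma^2+O(b^2)$, and $p_k/b$ is the average of $f_X$ over $B(k)$. So the $g_n$ are uniformly bounded, and $g_n(v)-\sigma^2/f_X(x)\to0$ for each $v$. By dominated convergence,

$$\int K_n^2\,g_n=\int K^2g_n+o(1)=\frac{d_K\sigma^2}{f_X(x)}+o(1).$$

This proves (b). $\square$

**Proof of Proposition 1**

Let $V$ have density $K$, let $U=x+hV$, and let $S$ be the midpoint of the bin containing $U$. Then $D=\mathrm E(S-x)=\mathrm E(S-U)$, so $|D|\le b/2$. If $x$ is a bin point or a midpoint, the grid is symmetric about $x$. The law of $S$ is then symmetric about $x$ as well, and $D=0$. This proves (a).

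For (b), let $\Phi$ be the function of period 1 that equals $t(t-\frac12)(t-1)/6$ on $[0,1]$. It is continuously differentiable and has mean zero over a period. Away from the integers, $\Phi''(t)=t-\lfloor t\rfloor-\frac12$. Hence $S-U=-b\,\Phi''(U/b)$ almost surely. With $a=x/b$ and $\rho=h/b$, two integrations by parts give

$$\begin{aligned}
D&=-\frac{3b}4\int_{-1}^1(1-v^2)\,\Phi''(a+\rho v)\,\mathrm dv
=-\frac{3b}{2\rho}\int_{-1}^1v\,\Phi'(a+\rho v)\,\mathrm dv\\
&=-\frac{3b}{2\rho^2}\Big[\Phi(a+\rho)+\Phi(a-\rho)-\int_{-1}^1\Phi(a+\rho v)\,\mathrm dv\Big].
\end{aligned}$$

The bracket is bounded, so $D=O(b^3/h^2)$. For integer $\rho$ it equals $2\Phi(a)$, which is (3.6). $\square$

## References

Arratia, R.; L. Goldstein; F. Kochman (2013): Size bias for one and all. arXiv:1308.2729

Cochran, W.G. (1977): *Sampling Techniques*, 3rd ed. Wiley, New York

Doss, D.C.; H.O. Hartley; G.R. Somayajulu (1978): An exact small sample theory for post-stratification. Technical Report No. 1, ARO-D Project DAAG29-77-G-0086

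Fan, J. (1992): Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* **87**, 998–1004

Gasser, T.; H.G. Müller (1979): Kernel estimation of regression functions. In: *Smoothing Techniques for Curve Estimation*, Lecture Notes in Math. 757, Springer

Györfi, L.; M. Kohler; A. Krzyżak; H. Walk (2002): *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York

Hall, P.; B.U. Park; B.A. Turlach (1998): A note on design transformation and binning in nonparametric curve estimation. *Biometrika* **85**, 469–476

Hall, P.; M.P. Wand (1996): On the accuracy of binned kernel density estimators. *J. Multivariate Anal.* **56**, 165–184

Jones, M.C. (1997): A variation on local linear regression. *Statistica Sinica* **7**, 1171–1180

Kneip, A.; J. Engel (1994): A remedy for kernel estimation under random design. Manuscript of August 1994. (All comments above refer to this version.)

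Stephan, F.F. (1945): The expected value and variance of the reciprocal and other negative powers of a positive Bernoullian variate. *Ann. Math. Statist.* **16**, 50–61

Wang, X. (2026): Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456

Wu, J.S.; C.K. Chu (1992): Double smoothing for kernel estimators in nonparametric regression. *J. Nonparametric Statist.* **1**, 375–386
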